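# On the Lanczos Approach to Trust-Region Problems with Many Quadratic Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Generalized Lanczos Trust-Region (GLTR) method minimizes a nonconvex quadratic over a ball in $\mathbb{R}^n$ using only matrix-vector products. Adding an arbitrary number $m$ of quadratic constraints makes the problem NP-hard. We show that at any fixed accuracy it still reduces to polynomially many calls of GLTR.

Suppose that the problem is feasible, the ball has radius one, and all Hessians and linear terms have 2-norm at most one. We give a randomized method that, in exact arithmetic and with probability at least $2/3$, finds a point whose objective value exceeds the global minimum by at most $\varepsilon$ and which violates no constraint by more than $\varepsilon$. It uses $m^{O(1/\varepsilon^2)}\ln n$ products with each Hessian. It needs no convexity, constraint qualification or tight semidefinite relaxation. For minimizing the root mean square of such quadratics to additive accuracy $\varepsilon$, the count is $2^{O(1/\varepsilon^2)}\ln n$, whatever their number.

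We then prove that both counts are optimal among all randomized matrix-vector algorithms, up to the constants in the exponents, when $\varepsilon$ is small, $n$ is large enough and, for the first count, $m\ge\varepsilon^{-3}$.

**Key words.** Trust-region subproblem, Lanczos method, quadratic constraints, global optimization, approximation scheme, matrix-vector complexity

**AMS subject classifications.** 90C20, 90C26, 90C06, 65F10, 68Q25

## 1 Introduction

Minimizing a quadratic function over a ball subject to further quadratic constraints,

$$
f_{\rm opt}:=\min\{f_0(s):\ \|s\|_2\le 1,\ f_i(s)\le 0\ \text{for } 1\le i\le m\},
\tag{1.1}
$$

where $f_i(s):=\tfrac12 s^\top H_is+s^\top g_i+f_i(0)$, is the general bounded *quadratically constrained quadratic program*. The matrices $H_i=H_i^\top\in\mathbb{R}^{n\times n}$ may all be indefinite. We scale the functions so that

$$
\|H_i\|_2\le 1\quad\text{and}\quad\|g_i\|_2\le 1\qquad(0\le i\le m),
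\tag{1.2}
$$

and call $s$ an *$\varepsilon$-solution* of (1.1) if

$$
\|s\|_2\le1,\qquad f_0(s)\le f_{\rm opt}+\varepsilon,\qquad f_i(s)\le\varepsilon\quad(1\le i\le m).
$$

For $m=0$, (1.1) is the *trust-region subproblem* (TRS). The GLTR method [13] solves it by projection onto a Krylov subspace. Zhang, Shen and Li [25] asked how well the projected problem approximates the original one, and answered with *a priori* bounds of Chebyshev type. Further bounds appear in [8, 17]. Algorithms that run in nearly linear time are known for TRS [16] and, under a regularity condition, when one general quadratic constraint replaces the ball [18]. These results rest on a multiplier that makes the Lagrangian convex. Such a multiplier may fail to exist as soon as $m=1$; see [7] for recent work on that case.

Earlier guarantees for general $m$ fall into two main groups. Algebraic methods [2, 3, 15] solve (1.1) globally, in a time bounded by a polynomial in $n$ whose degree grows with $m$. Semidefinite relaxation is polynomial in both $m$ and $n$, but it does not reach an arbitrary accuracy. It gives a ratio $O(\ln m)$ for concentric ellipsoids [20], or an approximate matrix solution of rank $O(\varepsilon^{-2}\ln m)$ in place of a vector [24]. Higher relaxations, such as those analyzed by de Finetti theorems [5], involve matrices whose order is a growing power of $n$. A related question arises in quantum information as the consistency problem for pure states [19].

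This paper asks how far the Lanczos approach reaches when hidden convexity is absent and $m$ is unrestricted. We measure cost in *joint products* $v\mapsto(H_0v,\dots,H_mv)$. Along with (1.1) we treat

$$
\min_{\|s\|_2\le1}\Big(\sum_{i=0}^m w_if_i(s)^2\Big)^{1/2},\qquad w_i>0,\quad \sum_i w_i=1,
\tag{1.3}
$$

the trust-region form of the tensor-Newton model for nonlinear least squares [14]. An $\varepsilon$-solution of (1.3) is a point of the ball whose value is within $\varepsilon$ of the minimum. Under (1.2), our results are as follows.

1. *Upper bounds* (Theorem 4.2). If (1.1) is feasible, an $\varepsilon$-solution can be found with probability at least $2/3$ using $m^{O(1/\varepsilon^2)}\ln n$ joint products. In exact arithmetic, the total work is this number times the size of the sparse data. For (1.3), the factor $m^{O(1/\varepsilon^2)}$ becomes $2^{O(1/\varepsilon^2)}$.

2. *Lower bounds* (Theorem 5.1). For small $\varepsilon$, $m\ge\varepsilon^{-3}$ and sufficiently large $n$, every randomized algorithm for (1.1) needs $m^{\Omega(1/\varepsilon^2)}\ln n$ joint products, even if all constraints are ellipsoids. The bound for (1.3) is sharp in the same sense. Under a standard complexity hypothesis, the exponent $1/\varepsilon^2$ is also necessary for algorithms that read the entries of the data (Theorem 5.2).

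To the best of our knowledge, no algorithm polynomial in both $m$ and $n$ at every fixed $\varepsilon$ was previously known for (1.1).

The method keeps a guess $c$ for a solution and solves a sequence of TRS. These either produce a cloud of points that satisfies the constraints on average and is thin in every direction, or produce a random direction along which every solution is noticeably displaced from $c$. In the first case, one Gaussian sample from the cloud solves the problem with constant probability. In the second, a random step brings $c$ closer to a given solution with constant probability. Only $O(\varepsilon^{-2}\ln m)$ such lucky steps are needed.

Several ingredients are borrowed. The inner iteration is Blackwell's approachability procedure [4], and the sampling is of the kind used in [20, 24]. The alternative between rounding and learning something about the solution is modelled on global correlation rounding [1] and on Eldan's decompositions into measures of small covariance [12]. Restarting a short random walk goes back at least to Schöning [22]. Our lower bound uses the spiked model that Simchowitz, El Alaoui and Recht [23] used for one matrix; see [10] for recent lower bounds for linear systems. The new steps are to carry out the alternative with TRS alone, at a constant loss in probability per step, and to prove a lower bound that is exponential in the number of matrices.

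Section 2 recalls what we need about GLTR and about Gaussian sampling. Section 3 states the method, and section 4 analyzes it. Section 5 proves sharpness, and section 6 concludes.

**Notation.** We assume $m,n\ge2$ and $0<\varepsilon\le1/2$. The closed unit ball is $\mathcal B$, and $P_{\mathcal B}(s)=s/\max\{1,\|s\|_2\}$ is the projection onto it. We write $\mathcal K_k(H,g)=\operatorname{span}\{g,Hg,\dots,H^kg\}$. For symmetric $S$, the matrix $S_+$ is obtained by replacing the negative eigenvalues by zero. The Gaussian law with mean $\mu$ and covariance $\Gamma$ is $\mathcal N(\mu,\Gamma)$. The *data size* $\mathsf{nz}$ is $m+n$ plus the number of nonzero entries in all $H_i$ and $g_i$. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute unless we say otherwise. Arithmetic is exact, a Gaussian scalar costs one flop, and a dense symmetric eigenproblem or TRS of order $k$ is charged $O(k^3)$ flops.

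## 2 TRS and averaged solutions

We run GLTR with one additional random starting vector, which takes care of the degenerate (hard) case. The following bound is due to Carmon and Duchi.

**Theorem 2.1** ([8]). *There is an absolute constant $C_0$ with the following property. Let $\psi(s)=\frac12s^\top Hs+s^\top g+\psi(0)$ with $H=H^\top$, let $\omega$ be uniform on the unit sphere, and let $s$ minimize $\psi$ over $\mathcal B\cap(\mathcal K_k(H,g)+\mathcal K_k(H,\omega))$, where $k\ge1$. For $0<\beta<1$, with probability at least $1-\beta$,*

$$
\psi(s)-\min_{\mathcal B}\psi\le C_0\|H\|_2\,\frac{\ln^2(2n/\beta)}{k^2}.
$$

Solving TRS for combinations of the $f_i$ can produce points that satisfy the constraints on average. This alone is not enough.

**Example 2.1.** For $s=(a,b)\in\mathbb{R}^2$, minimize $-\frac12\|s\|_2^2$ subject to $\pm\frac12(a^2-b^2)\le0$ and $\pm ab\le0$. Only $s=0$ is feasible, so $f_{\rm opt}=0$. The four points $(\pm1,0)$, $(0,\pm1)$ satisfy every constraint on average, and their average objective value is $-1/2$.

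If the points have a small covariance matrix, however, their averages are nearly attained at a single point.

**Lemma 2.1.** *Let $s_1,\dots,s_J\in\mathcal B$ have mean $\bar s$ and covariance*

$$
\Gamma=\frac1J\sum_{j=1}^J(s_j-\bar s)(s_j-\bar s)^\top\preceq2\sigma^2I,
$$

*and let $\tilde s\sim\mathcal N(\bar s,\Gamma)$. For a quadratic $f$ scaled as in (1.2), put $X=f(\tilde s)-\frac1J\sum_jf(s_j)$. Then*

$$
\mathbb EX^2\le9\sigma^2\qquad\text{and}\qquad\Pr(|X|>t)\le2e^{-t^2/(36\sigma^2)}\quad(0\le t\le4).
$$

*Proof.* Write $\tilde s=\bar s+\Gamma^{1/2}\xi$ with $\xi\sim\mathcal N(0,I)$, and let $H$ be the Hessian of $f$. The average of the $f(s_j)$ is $f(\bar s)+\frac12\operatorname{tr}(H\Gamma)$. Hence

$$
X=a^\top\xi+\tfrac12(\xi^\top B\xi-\operatorname{tr}B),\qquad a=\Gamma^{1/2}\nabla f(\bar s),\quad B=\Gamma^{1/2}H\Gamma^{1/2}.
$$

Since $\|\nabla f(\bar s)\|_2\le2$ and $\operatorname{tr}\Gamma\le1$,

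$$
\|a\|_2^2\le8\sigma^2,\qquad\|B\|_2\le2\sigma^2,\qquad\|B\|_F^2\le\|\Gamma\|_F^2\le\|\Gamma\|_2\operatorname{tr}\Gamma\le2\sigma^2.
$$

Thus $\mathbb EX^2=\|a\|_2^2+\frac12\|B\|_F^2\le9\sigma^2$.

Now use coordinates in which $B=\operatorname{diag}(b_l)$. For $|\tau|\le1/(4\sigma^2)$ we have $|\tau b_l|\le1/2$, and so

$$
\ln\mathbb Ee^{\tau X}=\sum_l\Big[\frac{\tau^2a_l^2}{2(1-\tau b_l)}-\frac{\ln(1-\tau b_l)+\tau b_l}{2}\Big]\le\tau^2\Big(\|a\|_2^2+\tfrac12\|B\|_F^2\Big)\le9\sigma^2\tau^2.
$$

Markov's inequality with $\tau=\pm t/(18\sigma^2)$ gives the tail bound. □

The lemma does not require the points to be close to one another: $\operatorname{tr}\Gamma$ may be as large as one.

## 3 The recentered Lanczos approach (RLA)

We treat (1.1) and (1.3) together. Let $F(s)=(f_0(s),\dots,f_m(s))$, fix weights $w_i>0$ with sum one, and give $\mathbb{R}^{m+1}$ the inner product $\langle z,z'\rangle_w=\sum_iw_iz_iz_i'$. Let $\mathcal C\subset\mathbb{R}^{m+1}$ be nonempty, closed and convex, with nearest-point projection $P_{\mathcal C}$ in the norm $\|\cdot\|_w$. The model problem is

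$$
\text{find } s_*\in\mathcal B\ \text{ with }\ F(s_*)\in\mathcal C.
\tag{3.1}
$$

For $0<\delta\le1/2$, call a pair $(s,z)\in\mathcal B\times\mathcal C$ *acceptable* if

$$
\|F(s)-z\|_w\le\varepsilon\qquad\text{and}\qquad\sum_{i:\ |f_i(s)-z_i|>\varepsilon}w_i\le\delta.
\tag{3.2}
$$

Acceptability can be checked with one joint product. The parameters of the method are

$$
\sigma^2=\frac{\varepsilon^2}{10^4\ln(2/\delta)},\qquad\eta=\frac{\delta\sigma^4}{2},\qquad J=\Big\lceil\frac{68}{\eta}\Big\rceil,
$$

$$
N=\Big\lfloor\frac{80}{\sigma^2}\Big\rfloor+1,\qquad k=\Big\lceil\sqrt{11C_0/\eta}\,\ln(20nJ)\Big\rceil.
$$

One *trial* of RLA starts from the center $c=0$ and performs at most $N$ *rounds*. A round proceeds as follows.

1. *Inner iteration.* Put $s_1=c$. For $j=1,2,\dots$, form

$$
\bar F_j=\frac1j\sum_{l\le j}F(s_l),\qquad z^{(j)}=P_{\mathcal C}(\bar F_j),
$$

$$
S_j=\frac1j\sum_{l\le j}(s_l-c)(s_l-c)^\top,\qquad Y_j=(S_j-\sigma^2I)_+.
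$$

   If $j=J$, go to step 3. Otherwise compute $s_{j+1}$ by GLTR as in Theorem 2.1, with a fresh $\omega$, for the objective

$$
\psi_j(s)=\langle\bar F_j-z^{(j)},\,F(s)-z^{(j)}\rangle_w+(s-c)^\top Y_j(s-c)-\sigma^2\operatorname{tr}Y_j.
\tag{3.3}
$$

   If $\psi_j(s_{j+1})>\eta$, go to step 2.

2. *Recentering.* Draw $p\sim\mathcal N(0,Y_j/\operatorname{tr}Y_j)$, taking $p=0$ if $Y_j=0$. Replace $c$ by $P_{\mathcal B}(c+\sigma p/40)$ and end the round.

3. *Sampling.* Draw $\tilde s$ from the Gaussian law with the mean and covariance of $s_1,\dots,s_J$. End the trial with the output $(P_{\mathcal B}(\tilde s),z^{(J)})$.

A round is *interrupted* if it ends in step 2, and *complete* if it ends in step 3. RLA runs up to $2\cdot5^N$ independent trials and stops at the first acceptable output.

## 4 Convergence analysis for RLA

In subsections 4.1 and 4.2 we assume that (3.1) has a solution, and we fix one, $s_*$. By (1.2), $|f_i(s)-f_i(0)|\le3/2$ on $\mathcal B$. Therefore

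$$
\|F(s)-F(s_*)\|_w\le3\quad(s\in\mathcal B),\qquad\|\bar F_j-F(s_*)\|_w\le3.
\tag{4.1}
$$

### 4.1 Convergence when the round is complete

**Lemma 4.1.** *In a complete round, $\|\bar F_J-z^{(J)}\|_w^2+\|Y_J\|_F^2\le\delta\sigma^4$.*

*Proof.* Consider pairs of a vector and a symmetric matrix, with squared norm $\|\cdot\|_w^2+\|\cdot\|_F^2$. Put

$$
\Phi(s)=\big(F(s),(s-c)(s-c)^\top\big),\qquad\bar\Phi_j=(\bar F_j,S_j).
$$

The projection of $\bar\Phi_j$ onto the convex set $\mathcal C\times\{S:S\preceq\sigma^2I\}$ is $\Pi_j=(z^{(j)},S_j-Y_j)$. Let $d_j=\|\bar\Phi_j-\Pi_j\|$. The quantity to be bounded is $d_J^2$.

Since $\operatorname{tr}(Y_j(S_j-Y_j))=\sigma^2\operatorname{tr}Y_j$, formula (3.3) says that

$$
\psi_j(s)=\langle\bar\Phi_j-\Pi_j,\ \Phi(s)-\Pi_j\rangle.
$$

Let $s\in\mathcal B$. By (4.1) and the nonexpansiveness of $P_{\mathcal C}$, we have $\|F(s)-z^{(j)}\|_w\le6$. The matrices $(s-c)(s-c)^\top$ and $S_j-Y_j$ are positive semidefinite with trace at most $4$, so their squared Frobenius distance is at most $32$. Hence $\|\Phi(s)-\Pi_j\|^2\le68$.

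In a complete round, $\psi_j(s_{j+1})\le\eta$ for all $j<J$. Therefore

$$
(j+1)^2d_{j+1}^2\le\big\|j(\bar\Phi_j-\Pi_j)+\Phi(s_{j+1})-\Pi_j\big\|^2\le j^2d_j^2+2j\eta+68.
$$

Summing these inequalities and using $d_1^2\le9$ gives $d_J^2\le\eta+68/J\le2\eta=\delta\sigma^4$. □

**Lemma 4.2.** *Conditionally on reaching step 3 with any given $s_1,\dots,s_J$, the output is acceptable with probability at least $1/2$.*

*Proof.* By Lemma 4.1, the covariance of the points satisfies

$$
\Gamma\preceq S_J\preceq(\sigma^2+\|Y_J\|_F)I\preceq2\sigma^2I.
$$

So Lemma 2.1 applies. Let $X_i$ be its random variable for $f_i$, and let $X_{\mathcal B}$ be the one for $\frac12\|s\|_2^2$. Consider the events

$$
|X_{\mathcal B}|\le\frac{\varepsilon}{12},\qquad\sum_iw_iX_i^2\le\frac{\varepsilon^2}{16},\qquad\sum_{i:\ |X_i|>\varepsilon/4}w_i\le\frac\delta2.
$$

By Lemma 2.1 and Markov's inequality, they fail with probabilities at most

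$$
\frac{1296\sigma^2}{\varepsilon^2},\qquad\frac{144\sigma^2}{\varepsilon^2},\qquad\frac4\delta e^{-\varepsilon^2/(576\sigma^2)}\le2\Big(\frac\delta2\Big)^{16},
$$

respectively. Each of these is below $1/8$.

Suppose that all three events hold, and put $s=P_{\mathcal B}(\tilde s)$. From $\|\tilde s\|_2^2\le1+2|X_{\mathcal B}|$ we get $\|s-\tilde s\|_2\le\varepsilon/12$. Each $f_i$ is $3$-Lipschitz on $2\mathcal B$. Writing $e=\bar F_J-z^{(J)}$, we obtain

$$
|f_i(s)-z_i^{(J)}|\le\varepsilon/4+|X_i|+|e_i|.
$$

By Lemma 4.1, $\|e\|_w\le\varepsilon/2$, and the indices with $|e_i|>\varepsilon/2$ have total weight at most $4\delta\sigma^4/\varepsilon^2\le\delta/2$. Both parts of (3.2) follow. □

### 4.2 Progress when the round is interrupted

Call a GLTR solve *accurate* if $\psi_j(s_{j+1})\le\min_{\mathcal B}\psi_j+\eta$. By (4.1), the Hessian of $\psi_j$ has norm at most

$$
\|\bar F_j-z^{(j)}\|_w+2\|Y_j\|_2\le3+8=11.
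$$

Apply Theorem 2.1 with $\beta=1/(10J)$. Whatever happened in earlier rounds, all solves of the current round are then accurate with probability at least $9/10$.

**Lemma 4.3.** *Suppose that a round is interrupted after an accurate solve. With probability at least $1/4$ over $p$, the new center $c'$ satisfies*

$$
\|s_*-c'\|_2^2\le\|s_*-c\|_2^2-\sigma^2/80.
\tag{4.2}
$$

*Proof.* Accuracy and $\psi_j(s_{j+1})>\eta$ imply $\psi_j(s_*)>0$. The first term of (3.3) is nonpositive at $s_*$, because $F(s_*)\in\mathcal C$ and $z^{(j)}=P_{\mathcal C}(\bar F_j)$. With $r=s_*-c$, it follows that

$$
r^\top Y_jr>\sigma^2\operatorname{tr}Y_j.
$$

In particular $Y_j\ne0$, and $p^\top r$ is a centered Gaussian variable of variance greater than $\sigma^2$. Thus $\Pr(p^\top r\ge\sigma/2)>0.3$. Also $\mathbb E\|p\|_2^2=1$, so $\Pr(\|p\|_2^2>20)\le0.05$. With probability at least $1/4$, therefore,

$$
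\Big\|r-\frac{\sigma p}{40}\Big\|_2^2\le\|r\|_2^2-\frac{\sigma^2}{40}+\frac{\sigma^2}{80}.
$$

Projection onto $\mathcal B$ does not increase the distance to $s_*$. □

The probability $1/4$ depends neither on $n$ nor on the rank of $Y_j$. This is what makes the final bound polynomial in $1/\delta$.

### 4.3 The upper bounds

**Theorem 4.1.** *Assume (1.2), and let $0<\delta\le1/2$. RLA uses at most $\delta^{-O(1/\varepsilon^2)}\ln n$ joint products, $\delta^{-O(1/\varepsilon^2)}$ projections onto $\mathcal C$, and $\delta^{-O(1/\varepsilon^2)}\,\mathsf{nz}\,\ln n$ flops apart from these projections. If (3.1) has a solution, RLA returns an acceptable pair with probability at least $2/3$.*

*Proof.* Call a round *good* if it is complete with an acceptable output, or interrupted with (4.2). By Lemmas 4.2 and 4.3, each round is good with conditional probability at least $\frac9{10}\cdot\frac14>\frac15$. So all rounds performed in a trial are good with probability at least $5^{-N}$.

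Initially $\|s_*-c\|_2^2\le1<N\sigma^2/80$, so there cannot be $N$ consecutive good interrupted rounds. A trial whose rounds are all good therefore ends with an acceptable pair. The probability that all $2\cdot5^N$ trials fail is at most $e^{-2}<1/3$.

For the cost, note that $5^N=\delta^{-O(1/\varepsilon^2)}$. The numbers $N$, $J$ and $k/\ln n$ are bounded by polynomials in $1/(\varepsilon\delta)$, and hence also by $\delta^{-O(1/\varepsilon^2)}$. A trial has at most $NJ$ inner steps, each with one projection and $O(k)$ joint products. A joint product costs $O(\mathsf{nz})$ flops when its results are kept in sparse form.

The matrices $S_j$ and $Y_j$ have rank at most $J$ and are stored in factored form. They cost $O(nJ^2+J^3)$ flops to compute and $O(nJ)$ to apply or to sample from. The block Lanczos recurrence and the projected TRS cost $O(nk+k^3)$ further flops. Since $\ln^3n=O(n)$, the stated bound follows. □

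**Theorem 4.2.** *Assume (1.2).*

(i) *If (1.1) is feasible, an $\varepsilon$-solution can be computed with probability at least $2/3$ using $m^{O(1/\varepsilon^2)}\ln n$ joint products and $m^{O(1/\varepsilon^2)}\,\mathsf{nz}\,\ln n$ flops.*

(ii) *An $\varepsilon$-solution of (1.3) can be computed with probability at least $2/3$ using $2^{O(1/\varepsilon^2)}\ln n$ joint products and $2^{O(1/\varepsilon^2)}\,\mathsf{nz}\,\ln n$ flops.*

*Proof.* (i) Take $w_i=1/(m+1)$ and $\delta=1/(m+2)$. The exceptional set of indices in (3.2) must then be empty. Run RLA with accuracy $\varepsilon/2$ and

$$
\mathcal C_\gamma=\{z:\ z_0\le\gamma,\ z_i\le0\ \text{for } i\ge1\},
$$

for every $\gamma$ in a grid of spacing $\varepsilon/2$ on $[f_0(0)-2,f_0(0)+2]$. Among the acceptable outputs, return the one with the smallest $f_0$. Every acceptable output satisfies $f_i\le\varepsilon/2$ for $i\ge1$.

Some grid value lies in $[f_{\rm opt},f_{\rm opt}+\varepsilon/2]$. For that value (3.1) is solvable, so with probability at least $2/3$ its run returns a point with $f_0\le f_{\rm opt}+\varepsilon$.

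(ii) Take $\delta=1/2$, accuracy $\varepsilon/2$ and $\mathcal C_\gamma=\{z:\|z\|_w\le\gamma\}$. Let $\gamma\ge0$ range over the multiples of $\varepsilon/2$ within distance $2$ of $\|F(0)\|_w$. Return the output with the smallest $\|F(s)\|_w$, and argue as in (i) using the first inequality of (3.2).

In both cases there are $O(1/\varepsilon)$ runs, and a projection costs $O(m)$ flops. □

**Remark 4.1.** Suppose that $f_1,\dots,f_m$ are convex and $f_i(0)\le-\alpha<0$ for $i\ge1$. If $s$ is an $\varepsilon$-solution, then $\alpha s/(\alpha+\varepsilon)$ is exactly feasible by convexity. Its objective value is at most $f_{\rm opt}+\varepsilon+2\varepsilon/\alpha$.

**Remark 4.2.** A weighted trust region $s^\top Ms\le\Delta^2$, with $M=R^\top R\succ0$, reduces to $\mathcal B$ by the substitution $s=\Delta R^{-1}t$, as in [25, section 4.3]. The tolerance for $f_i$ becomes

$$
\varepsilon\max\{\Delta^2\|R^{-\top}H_iR^{-1}\|_2,\ \Delta\|R^{-\top}g_i\|_2\},
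$$

and each Lanczos step needs solves with $R$ and $R^\top$.

## 5 Sharpness of the upper bounds

In subsections 5.1 and 5.2, an algorithm may choose its queries adaptively and at random, and all other computation is free. The symbol $o(1)$ refers to $d\to\infty$, uniformly in the matrix order, which is at least $2^d$, and in the algorithm.

### 5.1 A detection problem

A *GOE matrix* of order $n$ is symmetric, with independent centered Gaussian entries on and above the diagonal. Their variance is $2/n$ on the diagonal and $1/n$ above it. Let $W_1,\dots,W_d$ be independent GOE matrices, let $\vartheta=16$, and consider the two laws

$$
\mathbb P_0:\ A_j=W_j,\qquad\qquad\mathbb P_1:\ A_j=W_j+\vartheta\varphi_juu^\top\qquad(1\le j\le d).
\tag{5.1}
$$

Here $\varphi$ is uniform on the unit sphere of $\mathbb{R}^d$ and $u\sim\mathcal N(0,I/n)$, independently of each other and of the $W_j$. A query $v$ is answered by $(A_1v,\dots,A_dv)$.

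We need a finite-dimensional case of Carleman's inequality.

**Lemma 5.1.** *If $K\in\mathbb{R}^{q\times q}$ is strictly lower triangular, then $\|(I-K)^{-1}\|_2^2\le\exp(1+\|K\|_F^2)$.*

*Proof.* Let $\mu_1\ge\dots\ge\mu_q$ be the squared singular values of $I-K$. Their product is $1$ and their sum is $q+\|K\|_F^2$. Hence

$$
1/\mu_q=\prod_{l<q}\mu_l\le\exp\sum_{l<q}(\mu_l-1)\le\exp(1+\|K\|_F^2).\qquad\square
$$

**Proposition 5.1.** *Let $n\ge2^d$, $r=\lfloor2^{-21}d\rfloor$ and $q\le10^{-3}\,2^r\ln n$. For any algorithm making at most $q$ queries, the probabilities of acceptance under $\mathbb P_0$ and $\mathbb P_1$ differ by at most $0.1+o(1)$.*

*Proof.* By conditioning on its random seed, we may assume that the algorithm is deterministic. We may also assume that it makes exactly $q$ queries, and that these are the orthonormal columns of $V=[v_1,\dots,v_q]$. For large $d$ we have $qd\le n^{0.01}$.

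*Step 1: the answers under $\mathbb P_0$.* Put

$$
P_t=I-\sum_{l\le t}v_lv_l^\top,\qquad b_{jt}=P_tA_jv_t,\qquad\gamma_{jt}=v_t^\top A_jv_t.
$$

By symmetry of $A_j$, earlier answers determine the components of $A_jv_t$ along $v_1,\dots,v_{t-1}$. The new information in answer $t$ thus consists of the $b_{jt}$ and $\gamma_{jt}$.

Orthogonal invariance and the independence of the entries give the following fact by induction on $t$. Conditionally on the first $t$ answers, the matrices $P_tA_jP_t$ are distributed as $P_tW_j'P_t$, for fresh independent GOE matrices $W_j'$. In particular, given the first $t-1$ answers, the variables $b_{jt}\sim\mathcal N(0,P_t/n)$ and $\gamma_{jt}\sim\mathcal N(0,2/n)$, $1\le j\le d$, are independent.

Let $G_j=[b_{j1},\dots,b_{jq}]$ and $G=[G_1,\dots,G_d]$. Every entry of $G^\top G-I$ has second moment at most $3/n$. By Markov's inequality, with $\mathbb P_0$-probability $1-o(1)$,

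$$
\|G^\top G-I\|_2\le n^{-0.4}\qquad\text{and}\qquad\sum_{j,t}\gamma_{jt}^2\le n^{-0.8}.
\tag{5.2}
$$

Fix a sequence of answers satisfying (5.2). We will show that its likelihood ratio under $\mathbb P_1$ against $\mathbb P_0$ is at least $0.9-o(1)$.

*Step 2: a resolvent bound for most $\varphi$.* The matrices $L_j=V^\top G_j$ are strictly lower triangular, and

$$
\sum_jL_jL_j^\top=V^\top GG^\top V\preceq2I.
$$

Put $L_\varphi=\sum_j\varphi_jL_j$, so that $\|L_\varphi\|_2\le\sqrt2$. For a word $\alpha=(j_1,\dots,j_r)$, write $L_\alpha=L_{j_1}\cdots L_{j_r}$ and $\varphi_\alpha=\varphi_{j_1}\cdots\varphi_{j_r}$. Then

$$
L_\varphi^r=\sum_\alpha\varphi_\alpha L_\alpha\qquad\text{and}\qquad\sum_\alpha\|L_\alpha\|_F^2\le2^rq.
$$

Let $\varphi'$ be an independent copy of $\varphi$. The moment matrix $T=(\mathbb E\varphi_\alpha\varphi_{\alpha'})_{\alpha,\alpha'}$ satisfies

$$
\|T\|_F^2=\mathbb E(\varphi^\top\varphi')^{2r}=\prod_{l=0}^{r-1}\frac{2l+1}{d+2l}\le\Big(\frac{2r}d\Big)^r\le2^{-20r}.
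$$

For $K=(\vartheta L_\varphi)^r$, it follows that

$$
\mathbb E_\varphi\|K\|_F^2\le\vartheta^{2r}\|T\|_2\sum_\alpha\|L_\alpha\|_F^2\le2^{8r}2^{-10r}2^rq\le10^{-3}\ln n.
$$

So $\|K\|_F^2\le10^{-2}\ln n$ on a set of $\varphi$ of probability at least $0.9$. On that set, Lemma 5.1 gives, for large $d$,

$$
\|(I-\vartheta L_\varphi)^{-1}\|_2=\Big\|(I-K)^{-1}\sum_{l<r}(\vartheta L_\varphi)^l\Big\|_2\le\sqrt e\,n^{0.005}\,32^r\le n^{0.01}.
\tag{5.3}
$$

*Step 3: the likelihood ratio.* Fix $\varphi$ satisfying (5.3), and put

$$
A_\varphi=\sum_j\varphi_jA_j,\qquad G_\varphi=\sum_j\varphi_jG_j,\qquad\gamma_t=\sum_j\varphi_j\gamma_{jt}.
$$

By (5.2), $\|G_\varphi^\top G_\varphi-I\|_2\le n^{-0.4}$ and $|\gamma_t|\le n^{-0.4}$.

For fixed $u$, the spiked matrices have the following density with respect to $\mathbb P_0$:

$$
\exp\Big(\frac{n\vartheta}2u^\top A_\varphi u-\frac{n\vartheta^2}4\|u\|_2^4\Big).
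$$

The likelihood ratio $\Lambda(\varphi,u)$ of the answers is the conditional expectation of this density. Write $u=h/\sqrt n$ and $a=V^\top h$. Expanding $u$ along $v_1,\dots,v_q$ gives

$$
n\,u^\top A_\varphi u=2a^\top G_\varphi^\top h+\sum_t\gamma_ta_t^2+n\,u^\top P_qA_\varphi P_qu.
$$

By step 1, the last term is conditionally $\mathcal N(0,2n\|P_qu\|_2^4)$. Therefore

$$
\begin{aligned}
\ln\Lambda(\varphi,u)&=\vartheta a^\top G_\varphi^\top h+\frac\vartheta2\sum_t\gamma_ta_t^2-\frac{n\vartheta^2}4\big(\|u\|_2^4-\|P_qu\|_2^4\big)\\
&\ge\vartheta a^\top G_\varphi^\top h+\frac\vartheta2\sum_t\gamma_ta_t^2-\frac{\vartheta^2}2\|u\|_2^2\|a\|_2^2.
\end{aligned}
$$

To average over $h\sim\mathcal N(0,I)$, substitute $h'=h-\vartheta G_\varphi V^\top h$. The Jacobian is $\det(I-\vartheta L_\varphi)=1$, and $a=(I-\vartheta L_\varphi)^{-1}V^\top h'$. Completing the square yields

$$
\mathbb E_u\Lambda(\varphi,u)\ge\mathbb E_{h'\sim\mathcal N(0,I)}\,e^{E},\qquad
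E=\frac{\vartheta^2}2\big(\|G_\varphi a\|_2^2-\|u\|_2^2\|a\|_2^2\big)+\frac\vartheta2\sum_t\gamma_ta_t^2,
$$

where now $u=(h'+\vartheta G_\varphi a)/\sqrt n$.

With probability $1-o(1)$, both $\|V^\top h'\|_2\le n^{0.01}$ and $\big|\|h'\|_2-\sqrt n\big|\le n^{0.02}$. In that case (5.3) gives $\|a\|_2\le n^{0.02}$. Hence $\|u\|_2^2=1+O(n^{-0.48})$ and $|E|=O(n^{-0.36})$. Thus $\mathbb E_u\Lambda(\varphi,u)\ge1-o(1)$.

Averaging over $\varphi$, the likelihood ratio $\Lambda$ of the answers is at least $0.9-o(1)$ whenever (5.2) holds. The total variation distance between the two laws of the answers equals $\mathbb E_0\max\{1-\Lambda,0\}$, which is at most $0.1+o(1)$. □

### 5.2 Lower bounds on the number of products

**Theorem 5.1.** *There are absolute constants $\varepsilon_0,c_1,C_1>0$ such that the following holds for $\varepsilon\le\varepsilon_0$ and $m\ge\varepsilon^{-2}$. Consider a randomized algorithm that is given all $g_i$, $f_i(0)$ and weights, and accesses the $H_i$ through at most $q$ joint products.*

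(i) *Let $n\ge(2m\varepsilon^2)^{C_1/\varepsilon^2}$. Suppose that the algorithm returns an $\varepsilon$-solution with probability at least $2/3$ on every instance of (1.1)–(1.2) in which $H_i\succ0$ and $f_i(0)\le-1/5$ for $i\ge1$. Then*

$$
q\ge(2m\varepsilon^2)^{c_1/\varepsilon^2}\ln n.
$$

(ii) *Let $n\ge2^{C_1/\varepsilon^2}$. If the algorithm returns an $\varepsilon$-solution of (1.3) with probability at least $2/3$ whenever (1.2) holds, then $q\ge2^{c_1/\varepsilon^2}\ln n$.*

*Proof.* We will choose $d=\Theta(\varepsilon^{-2}\ln(2m\varepsilon^2))$ in (i) and $d=\Theta(\varepsilon^{-2})$ in (ii). A small $\varepsilon_0$ makes $d$ large, and a large $C_1$ ensures $n\ge2^{d+1}$. Draw $A_1,\dots,A_d$ from (5.1) with order $n'=n-d\ge2^d$. Write $s=(x,y)\in\mathbb{R}^{n'}\times\mathbb{R}^d$, and put

$$
Z(x)=(x^\top A_jx)_{j=1}^d,\qquad\kappa=8\sqrt2.
$$

A GOE matrix of order $n'$ has norm above $2.5$ with probability at most $2e^{-n'/16}$ [9]. Take a union bound over a $\frac1{10}$-net of the unit sphere of $\mathbb{R}^d$ with at most $21^d$ points. With probability $1-o(1)$, it shows that $\|\sum_jv_jW_j\|_2\le3$ for every unit vector $v$. Each of the following statements therefore holds with probability $1-o(1)$.

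- Under either law, $\|\sum_jv_jA_j\|_2\le20$ for every unit $v$.
- Under $\mathbb P_0$, $\|Z(x)\|_2\le3$ whenever $\|x\|_2\le1$.
- Under $\mathbb P_1$, the unit vector $s^\circ=(x^\circ,y^\circ)=(u/\|u\|_2,\varphi)/\sqrt2$ satisfies $\|Z(x^\circ)-\kappa y^\circ\|_2\le n^{-1/3}$.

The last statement holds because $Z(x^\circ)$ equals $8\|u\|_2^2\varphi$ plus a vector with law $\mathcal N(0,I_d/(2n'))$.

We construct problems for which, under $\mathbb P_1$ and on these events, every $\varepsilon$-solution satisfies

$$
\|y\|_2\ge\tfrac12\qquad\text{and}\qquad\|Z(x)-\kappa y\|_2\le1.
\tag{5.4}
$$

These inequalities imply $\|Z(x)\|_2\ge\kappa/2-1>3$.

(i) Let

$$
B=\lfloor(1600\varepsilon)^{-2}\rfloor,\qquad\ell=\lfloor\log_5(m/B)\rfloor,\qquad d=B\ell.
$$

Split the coordinates of $\mathbb{R}^d$ into $B$ blocks of length $\ell$. In each block take a $\frac12$-net of the unit sphere with at most $5^\ell$ points. (Such blockwise nets are a known device for approximating a ball by a polytope; see [6].) For each of these at most $m$ vectors $v\in\mathbb{R}^d$, impose the constraint

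$$
f_v(s)=\tfrac1{100}\big[v^\top(Z(x)-\kappa y)+21(\|s\|_2^2-1)\big]\le0,
$$

repeating constraints if necessary to reach $m$. The objective is

$$
f_0(s)=-\tfrac14\big(\|s\|_2^2+32\varepsilon\|y\|_2^2\big).
$$

The Hessian of $f_v$ lies between $0.02I$ and $0.82I$, we have $f_v(0)=-0.21$, and (1.2) holds.

By convexity of the constraints, $(1-5n^{-1/3})s^\circ$ is feasible. Since $n^{-1/3}=o(\varepsilon)$, this gives $f_{\rm opt}\le-\frac14(1+16\varepsilon)+\varepsilon$. Every $\varepsilon$-solution thus satisfies

$$
\|s\|_2^2+32\varepsilon\|y\|_2^2\ge1+8\varepsilon.
$$

Hence $\|y\|_2\ge1/2$ and $1-\|s\|_2^2\le32\varepsilon$. The inequalities $f_v(s)\le\varepsilon$ now give $v^\top(Z(x)-\kappa y)\le800\varepsilon$ for every net vector $v$. Each block of $Z(x)-\kappa y$ therefore has norm at most $1600\varepsilon$. The whole vector has norm at most $1600\varepsilon\sqrt B\le1$, which proves (5.4).

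(ii) Let $d=\lfloor(120\varepsilon)^{-2}\rfloor$. Give weight $1/2$ to $f_0(s)=\frac12(\|y\|_2^2-\frac12)$, and weight $1/(2d)$ to each of

$$
f_j(s)=\tfrac1{40}(x^\top A_jx-\kappa y_j),\qquad1\le j\le d.
$$

Repeat functions and split their weights if necessary to reach $m$. Then (1.2) holds, and the value of (1.3) at $s^\circ$ is at most $\varepsilon$. An $\varepsilon$-solution has value at most $2\varepsilon$, so

$$
\big|\|y\|_2^2-\tfrac12\big|\le4\sqrt2\,\varepsilon\le\tfrac14,\qquad\|Z(x)-\kappa y\|_2\le80\varepsilon\sqrt{2d}\le1.
$$

This proves (5.4) again.

In both cases, one query to the $A_j$ simulates a joint product. Run the algorithm, spend one more query to compute $Z(x)$ at its output, and accept if $\|x\|_2\le1$ and $\|Z(x)\|_2>3$. This test accepts with probability at least $2/3-o(1)$ under $\mathbb P_1$, and with probability $o(1)$ under $\mathbb P_0$. Proposition 5.1 forces

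$$
q+1>10^{-3}\,2^{\lfloor2^{-21}d\rfloor}\ln n',
$$

and both claims follow. □

If $m\ge\varepsilon^{-3}$, then $2m\varepsilon^2\ge m^{1/3}$. Theorems 4.2 and 5.1 together give the following.

**Corollary 5.1.** *Let $\varepsilon\le\varepsilon_0$, $m\ge\varepsilon^{-3}$ and $n\ge m^{C_1/\varepsilon^2}$. The least number of joint products with which an $\varepsilon$-solution of every feasible problem (1.1)–(1.2) can be found with probability at least $2/3$ is $m^{\Theta(1/\varepsilon^2)}\ln n$.*

### 5.3 A lower bound on the running time

Theorem 5.1 does not apply to algorithms that read the entries of the $H_i$. For those we need a hypothesis.

**Hypothesis H.** There are constants $D\ge1$, $0<\gamma_0<1$ and $c_0>0$ such that no randomized algorithm running in time $O(2^{c_0n})$ estimates, with probability at least $2/3$, the maximum cut of every $n$-vertex graph of degree at most $D$ to within $\gamma_0n$.

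This follows from the randomized Gap Exponential Time Hypothesis [11] by the linear-size reductions of [21].

**Theorem 5.2.** *Under Hypothesis H there is $c_2>0$ such that, for each sufficiently small fixed $\varepsilon$, no randomized algorithm computes $\varepsilon$-solutions of all feasible problems (1.1)–(1.2) with probability at least $2/3$ in time $O((m+n)^{c_2/\varepsilon^2})$. This holds even if $f_1,\dots,f_m$ are affine and the implied constant depends on $\varepsilon$.*

*Proof.* Let $L$ be the Laplacian of the graph, and put

$$
f_0(s)=-s^\top Ls/(4D),\qquad Q=[-n^{-1/2},n^{-1/2}]^n\subset\mathcal B.
$$

The function $f_0$ is concave, satisfies (1.2), and is $1$-Lipschitz on $\mathcal B$. The maximum cut equals $-Dn\min_Qf_0$.

Let $\rho=\gamma_0/(4D)$, $\varepsilon\le\rho$ and $B=\lfloor(\rho/\varepsilon)^2\rfloor$. Split the coordinates into $B$ blocks of sizes $n_b\le\lceil n/B\rceil$. For each $v$ in a $\rho$-net of the unit sphere of a block, impose

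$$
v^\top s\le\|v\|_1/\sqrt n.
$$

This takes $m\le B(3/\rho)^{\lceil n/B\rceil}$ constraints, and all of them hold on $Q$.

Let $s$ be an $\varepsilon$-solution. If its block $s_b$ lies outside the corresponding cube, the distance to that cube is the maximum of $v^\top s_b-\|v\|_1/\sqrt n$ over unit vectors $v$. Replacing the maximizer by a nearby net point bounds this distance by

$$
\varepsilon+\rho\|s_b\|_2+\rho\sqrt{n_b/n}.
$$

Hence $\operatorname{dist}(s,Q)\le\varepsilon\sqrt B+2\rho\le3\rho$, and so

$$
\min_Qf_0-3\rho\le f_0(s)\le\min_Qf_0+\varepsilon.
$$

Thus $-Dnf_0(s)$ estimates the maximum cut to within $\gamma_0n$.

For fixed $\varepsilon$ and large $n$, we have $m+n\le2^{C\varepsilon^2n}$, with $C$ depending only on $\rho$. The nets can be built within a bound of the same form. For small $\varepsilon$ and $c_2<c_0/C$, this contradicts Hypothesis H. □

## 6 Concluding remarks

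The analysis in [25] shows that one Krylov subspace captures the global solution of a nonconvex quadratic problem on a ball. We have shown that, under the scaling (1.2) and to additive accuracy $\varepsilon$ in the objective and the constraints, $m^{O(1/\varepsilon^2)}$ adaptively chosen Krylov subspaces do the same for any feasible problem with $m$ further quadratic constraints. The gap of the semidefinite relaxation is closed by $O(\varepsilon^{-2}\ln m)$ lucky steps of a random walk. In the range of Corollary 5.1, no matrix-vector method can improve the order of the exponent or the factor $\ln n$.

These results concern complexity. The constants have not been optimized and are far too large for computation, and we report no numerical tests. We make no claim that the bound for (1.1) is optimal when $m<\varepsilon^{-3}$. It would be useful to identify classes of problems on which the random recentering can be replaced by a directed step, so that a single trial suffices.

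## References

[1] B. Barak, P. Raghavendra, and D. Steurer. Rounding semidefinite programming hierarchies via global correlation. In *Proc. FOCS*, 2011.

[2] A. I. Barvinok. Feasibility testing for systems of real quadratic equations. *Discrete Comput. Geom.*, 10:1–13, 1993.

[3] D. Bienstock. A note on polynomial solvability of the CDT problem. *SIAM J. Optim.*, 26:488–498, 2016.

[4] D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.*, 6:1–8, 1956.

[5] F. G. S. L. Brandão and A. W. Harrow. Quantum de Finetti theorems under local measurements with applications. *Comm. Math. Phys.*, 353:469–506, 2017.

[6] A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lovász, and M. Simonovits. Deterministic and randomized polynomial-time approximation of radii. *Mathematika*, 48:63–105, 2001.

[7] S. Burer and K. Anstreicher. Applications of the Lorentz positive cone in nonconvex quadratic optimization. arXiv:2609.32017, 2026.

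[8] Y. Carmon and J. C. Duchi. Analysis of Krylov subspace solutions of regularized nonconvex quadratic problems. In *Proc. NeurIPS*, 2018. arXiv:1806.09222.

[9] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I. North-Holland, 2001.

[10] M. Dereziński, E. N. Epperly, and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

[11] I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC Report TR16-128, 2016.

[12] R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Related Fields*, 176:737–755, 2020.

[13] N. I. M. Gould, S. Lucidi, M. Roma, and P. L. Toint. Solving the trust-region subproblem using the Lanczos method. *SIAM J. Optim.*, 9:504–525, 1999.

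[14] N. I. M. Gould, T. Rees, and J. A. Scott. Convergence and evaluation-complexity analysis of a regularized tensor-Newton method for solving nonlinear least-squares problems. *Comput. Optim. Appl.*, 73:1–35, 2019.

[15] D. Grigoriev and D. V. Pasechnik. Polynomial-time computing over quadratic maps I: sampling in real algebraic sets. *Comput. Complexity*, 14:20–52, 2005.

[16] E. Hazan and T. Koren. A linear-time algorithm for trust region problems. *Math. Program.*, 158:363–381, 2016.

[17] Z. Jia and F. Wang. The convergence of the generalized Lanczos trust-region method for the trust-region subproblem. *SIAM J. Optim.*, 31:887–914, 2021.

[18] R. Jiang and D. Li. A linear-time algorithm for generalized trust region subproblems. *SIAM J. Optim.*, 30:915–932, 2020.

[19] J. Kamminga and D. Rudolph. On the complexity of pure-state consistency of local density matrices. arXiv:2411.03096, 2024.

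[20] A. Nemirovski, C. Roos, and T. Terlaky. On maximization of quadratic form over intersection of ellipsoids with common center. *Math. Program.*, 86:463–473, 1999.

[21] C. H. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *J. Comput. System Sci.*, 43:425–440, 1991.

[22] U. Schöning. A probabilistic algorithm for $k$-SAT and constraint satisfaction problems. In *Proc. FOCS*, 1999.

[23] M. Simchowitz, A. El Alaoui, and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. In *Proc. STOC*, 2018.

[24] A. M.-C. So, Y. Ye, and J. Zhang. A unified theorem on SDP rank reduction. *Math. Oper. Res.*, 33:910–920, 2008.

[25] L.-H. Zhang, C. Shen, and R.-C. Li. On the generalized Lanczos trust-region method. *SIAM J. Optim.*, 27:2110–2142, 2017.
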